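# Myopic Task Routing and the Base Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel task router gives each available worker the question on which her vote should be most informative, and replans as votes return. This rule works well in practice, but information gain is not adaptive submodular, and the rule has lacked a guarantee against the best adaptive policy. We show that its worst case is governed by the prior probability of the answers. If both answers to each question are equally likely, the router obtains half of the optimal information, whatever the skills, arrival times and delays. If the same workers stay for $T$ rounds, the fraction rises to $1-(1+1/T)^{-T}$, up to a term that vanishes on large instances. Both constants are tight. If one answer has a small probability $p$, the worst-case loss is instead a factor of $\ln(1/p)+O(1)$. This loss occurs even with identical workers and identical questions.

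## Introduction

A volunteer crowdsourcing platform needs a question ready for everyone who is online. Bragg, Kolobov, Mausam, and Weld (2014) designed the JUGGLER routers for this purpose. Each one takes the workers in turn and picks the question with the largest marginal information gain. JUGGLER$_{\rm OFF}$ does this offline, JUGGLER$_{\rm AD}$ replans after every round, and JUGGLER$_{\rm RT}$ replans as individual votes arrive.

Only the offline router came with a guarantee: for every prior, it obtains half the value of the best offline assignment. Bragg et al. left the adaptive routers without one. The obstacle is that a vote contradicting an earlier one makes a question more uncertain, so later votes can become more valuable.

In this paper we ask whether it matters to these routers how common the two answers are. The prior is an input to every version of JUGGLER, but it plays no part in the existing analysis. Yet applications range from evenly split labeling tasks to searches for rare events such as planet transits. We find that the prior decides whether a constant-factor guarantee exists.

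- **Balanced answers.** All three routers obtain $1/2$ of the value of the best adaptive policy, even one that may keep workers waiting (Theorem 1). With a static pool, the ratio of JUGGLER$_{\rm AD}$ on large instances rises with the horizon toward $1-1/e$ (Theorem 2). These bounds are tight (Theorem 3).
- **Rare answers.** If the prior log-odds are at most $\ell$ in magnitude, the worst-case loss is a factor between $\ell-1$ and $\ell+5$ (Theorems 4 and 5).

These findings may seem to conflict, since a few votes turn a balanced question into a lopsided one. Indeed, a proof of the first cannot work history by history. Our main tool runs the optimal policy on secretly relabeled answers, which makes its choices independent of everything the router has learned.

## Problem Definition

We use the JOCR model of Bragg et al. with known parameters. Each question $q\in\mathcal Q$ has an answer $A_q\in\{-1,1\}$, and the answers are independent. The vote of worker $w\in\mathcal W$ on $q$ is $X_{qw}=A_q\xi_{qw}$. The signs $\xi_{qw}$ are independent of each other and of $A$, with means $\rho_{qw}\in[0,1]$. A vote of *strength* $\rho$ is thus correct with probability $(1+\rho)/2$. A worker answers each question at most once.

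The running example of Bragg et al., for difficulty $d_q$ and skill $\gamma_w$, is
$$\rho_{qw}=(1-d_q)^{1/\gamma_w}.\tag{1}$$
Our guarantees allow arbitrary strengths unless stated otherwise. All our negative examples have the form (1).

The *skew* of $q$ is $\ell_q=\bigl|\ln\bigl(P(A_q=1)/P(A_q=-1)\bigr)\bigr|$. An instance is *balanced* if all skews are zero.

### Optimization Criterion

Worker $w$ has a quota $T_w\le|\mathcal Q|$. A *policy* $\pi$ requests votes one at a time within the quotas, using all earlier outcomes and a random seed. Its value $U(\pi)$ is the mutual information, in nats, between $A$ and its transcript. We write $x_{qw}$ for the probability that $\pi$ requests $(q,w)$, and OPT for the largest value of a policy. Offline assignments and parallel policies are special cases.

The *belief* about $q$ given data $Y$ is $u_q(Y)=\mathbb E[A_q\mid Y]$. A sign with mean $u$ has entropy $\ln2-J(u)$, where
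$$J(u)=\int_0^u\operatorname{artanh}z\,dz=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)}.$$
Hence a vote of strength $\rho$ at belief $u$ yields information
$$\Delta(\rho,u)=J(\rho)-J(\rho u).$$
This is nondecreasing in $\rho$, and even and concave in $u$. Define
$$D_{qw}(Y)=\mathbb E\,\Delta\bigl(\rho_{qw},u_q(Y)\bigr).$$
It is the information that a copy of $X_{qw}$ with fresh noise would add to $Y$.

The likelihood of a transcript factors over questions. The answers therefore remain independent given a transcript, and its information is a sum over questions.

### Myopic Routers

A *schedule* is a fixed list of slots $1,\dots,N$, of which $T_w$ belong to worker $w$, together with the time at which each slot's vote returns. Let $w_i$ be the worker of slot $i$. Let $Y_i$ record the first $i$ assignments and their votes, whether returned or not. Let $\mathcal F_i$ be the part of $Y_{i-1}$ that the router has seen by slot $i$. The *score* of $q$ in that slot is
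$$s_i(q)=\mathbb E\bigl[\Delta(\rho_{qw_i},u_q(Y_{i-1}))\mid\mathcal F_i\bigr].$$
This is the marginal gain given the returned votes, averaged over the pending ones. (Bragg et al. describe and analyze this quantity, although their pseudocode omits the pending votes from one entropy term.)

A question is *available* to a worker if she has not yet been assigned it. A *myopic router* gives $w_i$ an available question $q_i$ of maximum score, breaking ties by any fixed rule. Put $g_i=\mathbb E\,s_i(q_i)$. By the chain rule, $I(A;Y_j)=g_1+\dots+g_j$. We write $\mathrm{ALG}=I(A;Y_N)$.

JUGGLER$_{\rm OFF}$ is the case in which no vote returns before the end. In JUGGLER$_{\rm AD}$, votes return after each round. JUGGLER$_{\rm RT}$ is covered by conditioning on the response times, provided these do not depend on the questions or votes.

Beliefs are martingales and $\Delta$ is concave in the belief. So if $i\le j$, $w_i=w$, and $q$ is available in slot $i$ on an event $E\in\mathcal F_i$, then
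$$\mathbb E\bigl[1_E\,\Delta(\rho_{qw},u_q(Y_j))\bigr]\le\mathbb E[1_E\,s_i(q)]\le\mathbb E[1_E\,s_i(q_i)].\tag{2}$$
This lets us adapt the exchange argument of Fisher, Nemhauser, and Wolsey (1978).

**Lemma 1.** *For every prior, myopic router and policy $\pi$, we have $\sum_{q,w}x_{qw}D_{qw}(Y_N)\le\mathrm{ALG}$.*

*Proof.* Fix $w$ and a list $O$ of at most $T_w$ questions. In each of $w$'s slots, cross one question off the list while any remain. Choose $q_i$ if it is still listed, and otherwise the first listed question.

A question still on the list has never been assigned to $w$. The one crossed off in slot $i$ is therefore available, and it is determined by $\mathcal F_i$. The list ends empty, so summing (2) gives
$$\sum_{q\in O}D_{qw}(Y_N)\le\sum_{i:\,w_i=w}g_i.$$
Both sides are deterministic. Average over $O$, distributed as the set of questions that $\pi$ gives to $w$, and sum over $w$. □

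## Balanced Answers

### Arbitrary Pools and Response Times

The next lemma takes the place of adaptive submodularity.

**Lemma 2.** *In a balanced instance, for every policy $\pi$ and all data $Y$ jointly distributed with $A$,*
$$U(\pi)\le I(A;Y)+\sum_{q,w}x_{qw}D_{qw}(Y).$$

*Proof.* Independently of $(A,Y)$ and of each other, draw uniform signs $S=(S_q)$, fresh noise $\xi'$, and a seed for $\pi$. Put $X'_{qw}=A_q\xi'_{qw}$. Run $\pi$, answering its request $(q,w)$ with $S_qX'_{qw}$.

This is an ordinary run of $\pi$ on the relabeled answers $B_q=S_qA_q$, which are uniform. Its transcript $Z$ is a function of $B$, $\xi'$ and the seed. We use two independence properties.

First, $A$ is uniform, so $(B,Z)$ is independent of $S$. Therefore
$$I(A;S,Z)=I(B;Z\mid S)=I(B;Z)=U(\pi).$$

Second, $S$ is uniform, so $B$ is independent of $(A,Y)$. Let $a_k$ be the $k$th request, with null requests after $\pi$ stops. Since $\pi$ never repeats a pair, the event $\{a_k=a\}$ depends only on $B$, the seed, and the noise of pairs other than $a$. This event is therefore independent of $(A,Y,\xi'_a)$.

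Let $Z_k$ consist of the seed and the first $k$ steps. The chain rule gives
$$U(\pi)\le I(A;Y,S,Z)=I(A;Y)+\sum_kI(A;X'_{a_k}\mid Y,S,Z_{k-1}).$$
The request $a_k$ is determined by $Z_{k-1}$, and its noise has not yet been used. So the $k$th term is at most
$$H(X'_{a_k}\mid Y,a_k)-\sum_aP(a_k=a)H(\xi'_a).$$
By the second property, this equals
$$\sum_aP(a_k=a)\bigl[H(X'_a\mid Y)-H(\xi'_a)\bigr]=\sum_aP(a_k=a)D_a(Y).$$
Finally, $\sum_kP(a_k=a)=x_a$. □

**Theorem 1.** *In a balanced instance, every myopic router has $\mathrm{ALG}\ge\mathrm{OPT}/2$.*

*Proof.* Apply Lemma 2 to an optimal policy with $Y=Y_N$, and then apply Lemma 1. □

The same proof covers answers uniform on $\mathbb Z_k$ when each vote is the answer plus independent noise. Random shifts replace the random signs, and (2) holds because mutual information is concave in the input distribution.

### Static Pools

A pool is *static* with horizon $T$ if the schedule has $T$ rounds, each with one slot per worker. We call the questions *ordered* if they can be numbered so that $\rho_{1w}\ge\rho_{2w}\ge\cdots$ for every $w$. This follows from the assumption of Bragg et al. that accuracy decreases with difficulty. Put
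$$\beta_T=1-(1+1/T)^{-T}.$$
Thus $\beta_1=1/2$, $\beta_2=5/9$, and $\beta_T$ increases to $1-1/e$.

**Theorem 2.** *In a balanced instance with ordered questions and a static pool, every myopic router has*
$$\mathrm{ALG}\ge\beta_T\,\mathrm{OPT}-\sqrt{T\cdot\mathrm{OPT}}.$$

The last term is negligible when the optimal information per round, $\mathrm{OPT}/T$, is large. It arises because Lemma 2 also counts fresh copies of votes that the router has already used and cannot request again.

*Proof.* Assume $\mathrm{OPT}>0$ and let $\pi$ be optimal. We first spread out its requests.

For $k\ge0$, let $\pi_k$ simulate $\pi$ as follows. When $\pi$ requests $(q,w)$ with $q>k$, request the easier pair $(q-k,w)$. Multiply the vote by an independent sign of mean $\rho_{qw}/\rho_{q-k,w}$, reading $0/0$ as $0$. For $q\le k$, generate the answer and votes internally.

The simulated run has the correct law, and the internal answers carry at most $k\ln2$ nats. Hence $U(\pi_k)\ge\mathrm{OPT}-k\ln2$.

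Let $M=\lceil\sqrt{T\cdot\mathrm{OPT}}\,\rceil$ and $y_{qw}=\frac1M\sum_{k=0}^{M-1}x_{q+k,w}$, with out-of-range terms zero. Then $y_{qw}\le T/M$ and $\sum_qy_{qw}\le T$. Let $Y$ be the router's record after round $t$, and put $U_t=I(A;Y)$. Averaging Lemma 2 over $\pi_0,\dots,\pi_{M-1}$ gives
$$\mathrm{OPT}-\tfrac{M-1}2\ln2\le U_t+\sum_{q,w}y_{qw}D_{qw}(Y).$$

Let $i(w,r)$ be the slot of $w$ in round $r$. Each question is either available to $w$ in round $t$, or was assigned to her in exactly one earlier round. Applying (2) on each of these events yields
$$\sum_qy_{qw}D_{qw}(Y)\le T\,g_{i(w,t)}+\frac TM\sum_{r<t}g_{i(w,r)}.$$
Sum over $w$ and use $U_{t-1}\le\mathrm{OPT}$. With $K=\mathrm{OPT}-\frac{M-1}2\ln2-\frac TM\mathrm{OPT}$, we obtain
$$K\le U_t+T(U_t-U_{t-1}).$$
Thus $K-U_t\le\frac T{T+1}(K-U_{t-1})$, and so $U_T\ge\beta_TK$. Finally, $\mathrm{OPT}-K\le1.35\sqrt{T\cdot\mathrm{OPT}}$ and $\beta_T<0.64$. □

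The proof does not need votes to return between rounds. Exchanging the two outer loops of JUGGLER$_{\rm OFF}$, so that workers pick one question at a time in rotation, gives an offline algorithm with the same guarantee.

### Tightness

Bragg et al. observed much better results when workers are taken in order of increasing skill. The next theorem shows that this order improves neither the constant $1/2$ nor the limit $1-1/e$.

**Theorem 3.** *For every $\varepsilon>0$, there are balanced instances of the form (1), with static pools and arbitrarily large OPT, on which JUGGLER$_{\rm AD}$ behaves as follows.*

*(i) For $T=1$ and increasing skill, $\mathrm{ALG}/\mathrm{OPT}\le1/2+\varepsilon$.*

*(ii) For any given $T$, the ratio is at most $\beta_T+\varepsilon$ for decreasing skill, and at most $1-(1-1/T)^T+\varepsilon$ for every order.*

*Proof.* (i) Assume $\varepsilon<1$ and choose $\theta\in(0,1)$ with $J(\theta)=\frac{1+\varepsilon}2\ln2$. Take $n$ questions with $1-d_j=\theta^{R^j}$ and $n$ workers with $\gamma_i=R^i$, where $R>1$. Then $\rho_{ji}=\theta^{R^{j-i}}$.

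By induction, worker $i$ takes question $i$. Each easier question has a pending vote of strength $\theta$, so it scores at most $\ln2-J(\theta)<J(\theta)$. Each harder question also scores below $J(\theta)$. Hence $\mathrm{ALG}=nJ(\theta)$.

Giving question $i-1$ to worker $i$ instead yields $(n-1)J(\theta^{1/R})$. This tends to $(n-1)\ln2$ as $R\to\infty$. Take $n$ large.

(ii) We embed a triangular instance in the style of Karp, Vazirani, and Vazirani (1990). Take $nT$ questions with $1-d_j=\exp(-R^{2j})$ and $n$ workers with $\gamma_i=R^{2iT+1}$. Let $R\to\infty$ with $n$ and $T$ fixed.

Say that $j$ is *in reach* of $i$ if $j\le iT$. In that case $\rho_{ji}\ge e^{-1/R}$, and otherwise $\rho_{ji}\le e^{-R}$. Giving worker $i$ the $i$th block of $T$ questions shows that $\mathrm{OPT}\to nT\ln2$.

Call a question *open* until it is assigned to a worker who has it in reach, and *closed* afterwards. With probability $1-o(1)$, all in-reach votes are correct, and then every closed question scores $o(1)$. An open question has belief $O(e^{-R})$ and scores $J(\rho_{ji})-O(e^{-R})$. Within reach, $J(\rho_{ji})$ tends to $\ln2$ and decreases in $j$ by steps of at least $R^{-2nT}$. So a worker with an open question in reach takes the easiest one, and the closed questions form an initial segment.

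Suppose a round begins with $r$ open questions. At most $r/T+1$ workers have one in reach. Under decreasing skill, the $k$th worker closes a question only if all earlier workers did and
$$nT-r+k\le(n-k+1)T.$$
This forces $k\le r/(T+1)+1$.

After $T$ rounds, at least $nT(1-1/T)^T-T$ questions are therefore open in any order. Under decreasing skill, at least $nT(1+1/T)^{-T}-T$ are open. Open questions contribute $o(1)$ to ALG. Take $n$ large. □

## Rare Answers

Relabeling changes a prior that is not uniform, so we need a different argument. Consider one question of skew $\ell$. By symmetry, take its prior belief to be $m=\tanh(\ell/2)$. Its rarer answer has probability $p=1/(1+e^\ell)$, and its entropy is
$$h=\ln2-J(m)=p\ell+\ln(1+e^{-\ell}).$$

Let $\psi(u)=u\operatorname{artanh}u$. We use four facts, stated for $\ell>0$.

**(a)** For $c\in[0,1]$, the ratio $\operatorname{artanh}(cu)/\operatorname{artanh}u$ is nonincreasing on $(0,1)$. Both terms vanish at $0$, and the ratio of their derivatives, $c(1-u^2)/(1-c^2u^2)$, is nonincreasing.

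**(b)** By convexity, $\operatorname{artanh}(\rho u)\ge\frac um\operatorname{artanh}(\rho m)$ for $u\ge m$. Since $(1-m^2)/(2m)=1/\sinh\ell$,
$$\Delta(\rho,m)=\int_m^1\rho\operatorname{artanh}(\rho u)\,du\ge\frac{\rho\operatorname{artanh}(\rho m)}{\sinh\ell}.$$

**(c)** From any belief $|u|<1$, a vote $X$ of strength $\rho<1$ raises $\psi$ by exactly $\psi(\rho)$ in expectation. Indeed, the new belief satisfies $\operatorname{artanh}u'=\operatorname{artanh}u+X\operatorname{artanh}\rho$, and $\mathbb E\psi(u')=\mathbb E[A_q\operatorname{artanh}u']$. This is the log-likelihood drift used by Wald (1947).

**(d)** At $u=\tanh(z/2)$ we have $J'(u)/\psi'(u)=z/(z+\sinh z)$, which decreases in $z>0$. We write $\kappa=\ell/(\ell+\sinh\ell)$ for its value at $m$.

### A Guarantee for Every Prior

We first bound how much a policy can get from its votes, relative to their worth at the prior.

**Lemma 3.** *A policy gains at most $(\ell+3)\sum_wx_{qw}\Delta(\rho_{qw},m)$ nats about a question $q$ of skew $\ell$.*

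*Proof.* It suffices to find $V\ge J$ with $V(m)=J(m)$ such that, from any belief, a vote of strength $\rho$ raises $V$ by at most $(\ell+3)\Delta(\rho,m)$ in expectation. Summing these increments bounds $\mathbb EJ(u_q)-J(m)$.

If $\ell\le3$, take $V=J$. The increment is at most $J(\rho)$. Since $J(\rho m)\le m^2J(\rho)$, this is at most $\Delta(\rho,m)/(1-m^2)$. Moreover, $1/(1-m^2)=(1+\cosh\ell)/2\le\ell+3$ on $[0,3]$.

If $\ell>3$, take
$$V(u)=\begin{cases}J(m)+\kappa\,(\psi(u)-\psi(m)),&|u|\le m,\\ J(u),&|u|\ge m.\end{cases}$$
By (d), $V\ge J$. The even function $\kappa\psi-V$ is constant on $[-m,m]$. On $[m,1)$, its derivative $\psi'\cdot(\kappa-J'/\psi')$ is nonnegative and increasing. It is therefore convex.

Suppose $\rho\le m$. Beliefs $\pm1$ do not move, and from any other belief Jensen's inequality and (c) bound the increment by $\kappa\psi(\rho)$. By (b) and (a),
$$\Delta(\rho,m)\ge\frac{\psi(\rho)}{\sinh\ell}\cdot\frac{\operatorname{artanh}(m^2)}{\operatorname{artanh}m}=\frac{\psi(\rho)\ln\cosh\ell}{\ell\sinh\ell}.$$
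Using $\kappa\le\ell/\sinh\ell$ and $\ln\cosh\ell\ge\ell-0.7$, we get
$$\kappa\psi(\rho)\le\frac{\ell^2}{\ell-0.7}\,\Delta(\rho,m)\le(\ell+1)\Delta(\rho,m).\tag{3}$$

Suppose $\rho>m$. The increment is at most $V(1)-V(0)=\kappa\psi(m)+h$. Since $\ell>3$, we have $p<0.05$ and $e^{-\ell}<1.05p$. So by (b),
$$h\le p(\ell+1.05)\le2p(1-p)\ln\cosh\ell\le2\Delta(m,m).$$
With (3) at strength $m$, the increment is at most $(\ell+3)\Delta(m,m)\le(\ell+3)\Delta(\rho,m)$. □

Next we show that a vote keeps most of its worth until a good part of the question's entropy is gone. The first step is the tangent form of Mrs. Gerber's lemma (Wyner and Ziv 1973).

**Lemma 4.** *For all data $Y$, we have $D_{qw}(Y)\ge\bigl(1-2I(A_q;Y)/h\bigr)\,\Delta(\rho_{qw},m)$.*

*Proof.* Write $\rho=\rho_{qw}$, and suppose $\ell>0$. Put $\eta=\rho\operatorname{artanh}(\rho m)/\operatorname{artanh}m$. By (a), the function $J(\rho u)-\eta J(u)$ is largest at $|u|=m$. Therefore
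$$\Delta(\rho,m)-D_{qw}(Y)=\mathbb EJ(\rho u_q(Y))-J(\rho m)\le\eta\,I(A_q;Y).$$
By (b), $\eta\le2\Delta(\rho,m)\sinh(\ell)/\ell$. With $z=e^{-\ell}$, the bounds $h\le z\ell/(1+z)+z$ and $1-z\le\ell$ give
$$h\sinh\ell\le\tfrac12\bigl(\ell(1-z)+(1-z)(1+z)\bigr)\le\ell.$$
Hence $\eta\le2\Delta(\rho,m)/h$. For $\ell=0$, take $\eta=\rho^2$, and use $J(\rho u)\le\rho^2J(u)$ and $\rho^2\le2J(\rho)$. □

**Theorem 4.** *If all skews are at most $\ell$, every myopic router has $\mathrm{ALG}\ge\mathrm{OPT}/(\ell+5)$.*

*Proof.* Let $I_q^*$ and $I_q$ be the information about $q$ gained by an optimal policy and by the router. Put $\theta_q=\min\{1,2I_q/h_q\}$. Since $I_q^*\le h_q$, Lemmas 3 and 4 give
$$I_q^*\le\theta_qh_q+(1-\theta_q)(\ell+3)\sum_wx_{qw}\Delta(\rho_{qw},m_q)\le2I_q+(\ell+3)\sum_wx_{qw}D_{qw}(Y_N).$$
Sum over $q$ and apply Lemma 1. □

### Identical Workers and Identical Questions

Theorem 4 is tight up to its additive constant, even against a policy that must itself keep every worker busy. Define
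$$G(\ell)=\frac{\ell\,(1+\cosh\ell)}{\ell+\sinh\ell}.$$
We have $G(\ell)>\ell-1$, because
$$\ell(1+\cosh\ell)-(\ell-1)(\ell+\sinh\ell)\ge3\ell-\ell^2+\ell^3/6>0.$$

**Theorem 5.** *For all $\ell,\varepsilon>0$, there is an instance with identical questions of skew $\ell$ and a static pool of identical workers on which a parallel policy gains at least $G(\ell)-\varepsilon$ times as much as JUGGLER$_{\rm AD}$ in the same number of rounds. The same holds with JUGGLER$_{\rm AD}$ replaced by any offline assignment.*

For example, the guarantee of $1/2$ fails at a base rate of 8%. At 1%, the router can obtain less than a quarter of the optimum.

The instance has $n$ workers, $nT$ questions and a common small strength $\rho$. Put $v=(1-m^2)/2=1/(1+\cosh\ell)$, so that $G(\ell)=\kappa/v$. The series for $J$ gives $\Delta(\rho,m)\ge v\rho^2$ and, uniformly in $u$,
$$\Delta(\rho,u)=\tfrac12\rho^2(1-u^2)+O(\rho^4).$$
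We show that the router spreads its votes so thinly that it learns almost nothing about where to look.

**Lemma 5.** *For fixed $\ell$ and $T$, JUGGLER$_{\rm AD}$ gains at most $(v+o(1))\,nT\rho^2$ as $\rho\to0$, uniformly in $n$.*

*Proof.* An untouched question is always available, so every chosen score is at least $v\rho^2$. Suppose a question starts a round at belief $u$ and receives $k$ votes in it. Call $\tau=k\rho^2$ its *load*. The $k$ scores sum to the information $I_k(u)$ in these votes, so
$$v\tau\le I_k(u)\le\ln2.\tag{4}$$
In particular, loads are bounded.

We claim that for every $\zeta>0$ there is a $\delta>0$ such that $\rho<\delta$ and $|u-m|<\delta$ force $\tau\le\zeta$. Otherwise, (4) holds along a sequence with $\rho\to0$, $u\to m$ and $\tau\to\tau_0>0$. We have
$$I_k(u)=\mathbb E\,J\Bigl(\tanh\bigl(\operatorname{artanh}u+\operatorname{artanh}\rho\textstyle\sum_{i\le k}X_i\bigr)\Bigr)-J(u).$$
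By the central limit theorem, this tends to $I(A_q;\sqrt{\tau_0}A_q+\mathcal N)$, where $\mathcal N$ is standard normal and $A_q$ has mean $m$. Since $A_q$ has variance $2v$, the Gaussian maximum-entropy bound makes this limit at most $\frac12\ln(1+2v\tau_0)<v\tau_0$. That contradicts (4).

Let $\tau_{qt}$ be the load of $q$ in round $t$, and let $u_{qt}$ be its belief afterwards. Define
$$c_t=\frac{\mathbb E\sum_q\tau_{qt}^2}{n\rho^2},\qquad f_t(\delta)=\frac{\mathbb E\sum_q\tau_{qt}\,1\{|u_{q,t-1}-m|\ge\delta\}}{n\rho^2}.$$
Thus $f_t(\delta)$ is the expected fraction of round $t$'s votes spent on beliefs that have moved by at least $\delta$. Below, $C$ denotes constants depending only on $\ell$ and $T$.

Loads are fixed at the start of a round, and one vote moves a belief by at most $2\rho$. Azuma's inequality therefore gives $\mathbb E(u_{qt}-u_{q,t-1})^4\le C\,\mathbb E\tau_{qt}^2$. Since loads are bounded, Markov's inequality gives
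$$f_t(\delta)\le C\delta^{-4}\sum_{r<t}c_r\qquad\text{for every }\delta>0.$$
For $\zeta$ and $\delta$ as in the claim and $\rho<\delta$, we also have $c_t\le\zeta+Cf_t(\delta)$. By induction on $t$, it follows that $f_t(\delta)\to0$ for every $\delta$, and that $c_t\to0$.

A vote on a question that starts the round within $\delta$ of $m$ scores at most $(v+\delta+o(1))\rho^2$. Any other vote scores at most $\rho^2$. Since $\delta$ is arbitrary, the lemma follows. □

A better policy stays with each question until it is slightly more certain than at the start, in either direction.

**Lemma 6.** *For every $\varepsilon>0$ there is a $T$ such that, for all small $\rho$ and suitable $n$, a $T$-round parallel policy gains at least $(\kappa-\varepsilon)\,nT\rho^2$.*

*Proof.* Fix $m<m'<m''<1$ with $\kappa':=J'(m'')/\psi'(m'')>\kappa-\varepsilon/2$. Let $b=\lceil1/(\rho^2\sqrt T)\rceil$ and $n=bT$. Take $\rho$ small enough that $2\rho\le m''-m'$ and $\psi(\rho)bT\le2\sqrt T$.

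Divide the workers into $T$ teams of size $b$, and divide the questions equally into $T$ lanes. In round $t$, team $j+t\pmod T$ answers the current question of lane $j$. Each team visits each lane once, so no worker repeats a question.

The policy reads each batch one vote at a time. As soon as $|u|\ge m'$, it declares the question finished, discards the rest of the batch, and moves that lane to a new question. Discarding votes cannot increase information, so we count only the votes read. The resulting beliefs all satisfy $|u|\le m''$.

In one lane, let $F$ be the number of finished questions and $L$ the number of votes read. Then $L\ge b(T-F)$. By (c),
$$\mathbb E\sum_q\bigl(\psi(u_q)-\psi(m)\bigr)=\psi(\rho)\,\mathbb EL\le2\sqrt T.$$
Each finished question contributes at least $\psi(m')-\psi(m)>0$. At most one touched question is unfinished, and it contributes at least $-\psi(m)$. Hence $\mathbb EF=O(\sqrt T)$, with a constant depending only on $m$ and $m'$.

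By (d), $J-\kappa'\psi$ is nondecreasing on $[0,m'']$. So every finished question satisfies
$$J(u_q)-J(m)\ge\kappa'\bigl(\psi(u_q)-\psi(m)\bigr),$$
and the unfinished one violates this by at most $\ln2$. Using $\psi(\rho)\ge\rho^2$ and $bT\rho^2\ge\sqrt T$, the lane gains at least
$$\kappa'\psi(\rho)\,\mathbb EL-\ln2\ge\bigl(\kappa'-O(T^{-1/2})\bigr)\,bT\rho^2.$$
Sum over the $T$ lanes and take $T$ large. □

*Proof of Theorem 5.* Choose $T$ by Lemma 6, with a sufficiently small tolerance, and let $\rho\to0$. Lemma 5 bounds the router. By submodularity, an offline assignment gains at most $nT\Delta(\rho,m)=(v+o(1))nT\rho^2$. In both cases, the policy's advantage is at least $\kappa/v-\varepsilon$. □

Theorem 4 applies to JUGGLER$_{\rm OFF}$. The two theorems therefore also show that the largest ratio between the best adaptive and the best offline information gain is $\ell+O(1)$.

## Related Work

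Bragg et al. (2014) and Tarable et al. (2015) prove that greedy assignment obtains half of the best *offline* information gain. Both note that heavier algorithms reach $1-1/e$ against that benchmark. The underlying submodularity is due to Krause and Guestrin (2005).

Against adaptive policies, the standard tool is adaptive submodularity (Golovin and Krause 2011), which fails here. Chen et al. (2015) analyze sequential greedy information maximization without it. Their bound depends on a separability parameter of the noise and degenerates as votes become weak. Theorems 1, 2 and 4 have no such dependence.

The adaptive submodularity ratio of Fujii and Sakaue (2019) compares a policy's gain with the usage-weighted gains of single observations, as Lemma 3 does. It takes the worst case over histories, however. Balanced instances have histories of arbitrarily large skew, so by Lemma 6 that ratio can be arbitrarily small. Lemma 2 avoids this by averaging over histories.

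For online submodular welfare, greedy achieves $1/2$ with adversarial arrivals and $1-1/e$ with i.i.d. arrivals (see Kapralov, Post, and Vondrák 2013). The recurrence in Theorem 2 is of the kind used there. Udwani (2024) extends those guarantees to stochastic outcomes and an adaptive benchmark, assuming that different actions have independent outcomes. Votes on one question are dependent, and Theorem 5 shows that the conclusion can then fail.

Random sign flips are a familiar symmetrization device in coding theory. With empty $Y$, Lemma 2 reduces to the argument that feedback does not increase channel capacity (Shannon 1956). That sequential testing saves a logarithmic factor for rare signals is known in sparse recovery (Malloy and Nowak 2014), and the policy of Lemma 6 is a batched form of Wald's test. Our contribution for rare answers is to show that myopic replanning can forfeit this whole factor, and never essentially more.

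## Conclusions and Future Work

The worst case of myopic routing depends on the base rate. For balanced answers, the offline constant $1/2$ survives against the best adaptive policy, and a static pool raises it toward $1-1/e$. For answers of probability $p$, the worst-case loss is $\ln(1/p)+O(1)$, and replanning can be no better than a fixed assignment.

Some gaps remain. We do not know whether the additive term in Theorem 2 can be removed. For increasing skill and fixed $T\ge2$, we only place the ratio on large instances between $\beta_T$ and $1-(1-1/T)^T$. Our results concern information gain rather than accuracy, and they do not cover the binned router or the restriction to one worker per question per round. Finally, Lemma 6 suggests that searches for rare events should commit whole teams to single questions. It would be useful to turn this into a simple router for workers of unequal skill.
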